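\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm,dsfont}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{defin}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}

\title{\LARGE \bf Synchronization and Topology Identification of Unknown Directed Signed Networks from One Relative Measurement per Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which unknown directed signed networks, modeled by a repelling Laplacian $L$, can be synchronized when each of the $N$ agents measures only the resultant of the interactions and the disturbance acting on it. The agents have a common clock and private random bits, but no absolute state, no communication channel, and no knowledge of the network. Synchronization is possible if and only if $\rank L=N-1$, wherever the nonzero eigenvalues lie. One protocol, with a fixed number of registers per agent, achieves it almost surely on all such networks. If the integral of the disturbance is $O(t^\beta)$ for an unknown $\beta\in[0,1)$, the disagreement decays as $t^{\beta-1}$ up to logarithmic factors, and this exponent is optimal. With an arbitrarily small loss in the exponent, the transient is polynomial in the size and conditioning of the problem. If the agents have labels, they can also identify their weights. Disagreement $O(t^{-\gamma})$ and estimation error $O(t^{-\mu})$, with $\gamma,\mu>0$, are achievable together if $\gamma+\mu<1-\beta$. Against disturbances that may depend on the state, they are impossible if $\gamma+\mu>1-\beta$, even for a centralized controller that measures all states.
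\end{abstract}

\section{INTRODUCTION}
In social groups, robot teams and other networked systems, an agent is often attracted by some neighbors and repelled by others. Such interactions are described by a signed graph and its \textit{repelling} Laplacian \cite{shi}. Left to itself, the network synchronizes only under a spectral condition, which has been studied through effective resistances \cite{zelazo} and eventual positivity \cite{fontan}. When that condition fails, the agents must act. They may have to do so without knowing who influences them or with which sign, and while feeling only the sum of these influences.

Adaptive controllers for simultaneous topology identification and synchronization have been proposed for cooperative networks \cite{restrepo,wang}, for undirected signed networks \cite{sekercioglu}, and recently, by Razaq \textit{et al.} \cite{razaq}, for directed signed networks. The controller in \cite{razaq} needs no bound on the spectrum. It does need the absolute state of each agent, the auxiliary states of all other agents, and a gain driven by the error of the whole network. The absolute state supplies a common origin, to which high gain can pull every agent. The analysis assumes no disturbance, and the result for measurable excitation is one of practical convergence. Vanishing excitation has also been used in recursive identification \cite{oveissi} and in network games \cite{xin}.

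With relative information alone there is no common origin, and an agent does not know in which direction to move. Distributed adaptive gains \cite{li,sun} and stochastic approximation \cite{huang} then rely on nonnegative weights or on generalized diagonal dominance. Some signed Laplacians can be stabilized by diagonal gains, but these are computed from the whole matrix \cite{lin}. Distributed equation solvers require messages and known coefficients \cite{mou}. Minimal polynomial methods let an agent compute the consensus value from its own history \cite{sundaram,yuan}, using exact data and a memory that grows with the network. To our knowledge, it has remained open which unknown signed networks can be synchronized from disturbed relative measurements without communication.

In this paper, we answer this question for the model of \cite{razaq}, assuming a common clock and private random bits. We make three contributions. First, we prove that $\rank L=N-1$ is necessary and sufficient, and we give one anonymous protocol that works on every such network. The condition holds for almost all weights, of any signs, on every graph with a rooted spanning tree. Second, for disturbances whose integral is $O(t^\beta)$, $\beta<1$, the protocol attains the best decay exponent without knowing $\beta$. A centralized controller that knows $L$ and collects the same measurements cannot improve this exponent. Third, for labeled agents, we find the achievable pairs of synchronization and identification exponents, up to the boundary of that region.

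The agents signal to each other through their own motion. This idea comes from decentralized control of known plants \cite{kobayashi} and from payoff-based learning \cite{marden}, and our signals resemble the beeps of \cite{cornejo}. We combine it with simultaneous random perturbations \cite{spall}, random row selection \cite{strohmer}, and geometrically decreasing steps \cite{goffin}. The work lies in making these succeed when signed weights can cancel a signal, when upstream agents can never hear downstream ones, and when no scale is known. The constants we obtain are very large. The results describe what is achievable and are not a tuning guide.

\section{Preliminaries}
\textit{Notation:} We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms and for the matrix norms they induce. The vector of ones is $\mathds 1$. The \textit{disagreement} of $\bm x$ is $\osc\bm x:=\max_i x_i-\min_i x_i$. For an index set $U$, $\bm x_U$ and $L_{UU}$ are the corresponding subvector and principal submatrix.

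\subsection{Signed graph theory}
Consider a directed graph on $\{1,\dots,N\}$, $N\ge2$, with real weights $a_{ij}$, $i\ne j$. There is an edge from $j$ to $i$ when $a_{ij}\ne0$. The repelling Laplacian $L$ has entries $\ell_{ij}=-a_{ij}$ for $i\neq j$ and $\ell_{ii}=\sum_{j\ne i}a_{ij}$. Thus $L$ can be any real matrix with $L\mathds 1=0$. If the graph has a rooted spanning tree, some minor of order $N-1$ is a nonzero polynomial in the edge weights, by the matrix-tree theorem. Hence $\rank L=N-1$ for almost all weights.

We order the strongly connected components $C_1,\dots,C_q$ so that edges between components go from lower to higher index. Then $L$ is block lower triangular. Let $U_s:=C_1\cup\dots\cup C_s$ and $U_0:=\emptyset$.

\begin{lem}\label{lem:structure}
We have $\rank L=N-1$ if and only if, for some $K>0$,
\begin{equation}\label{eq:cond}
\osc\bm z\le K|L\bm z|_\infty\quad\text{for all }\bm z\in\mathbb R^N .
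\end{equation}
In this case $L_{C_sC_s}$ is invertible for $s\ge2$, and for each $U=U_s$, $s\ge1$,
\begin{equation}\label{eq:condU}
\osc\bm z_U\le K|L_{UU}\bm z_U|_\infty\quad\text{for all }\bm z_U .
\end{equation}
\end{lem}
\begin{proof}
Both conditions say that $\ker L$ is spanned by $\mathds 1$. Suppose that $L_{C_sC_s}$ is singular for some $s\ge2$, and take the largest such $s$. Extend a null vector of this block by zero on $U_{s-1}$ and by forward substitution on the later components. This gives a nonzero element of $\ker L$ that vanishes on $C_1$, a contradiction. Forward substitution now extends any $\bm z_U$ to a vector $\bm z$ for which $L\bm z$ vanishes outside $U$. Then \eqref{eq:cond} gives \eqref{eq:condU}.
\end{proof}

\subsection{Concentration inequalities}
We use the following standard forms of the Azuma--Hoeffding and Chernoff bounds; see, e.g., \cite{dubhashi}.

\begin{lem}\label{lem:conc}
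(a) If $X_0,\dots,X_M$ is a supermartingale whose increments are at most $b$ in absolute value, then $\mathbb P(X_M-X_0\ge a)\le e^{-a^2/(2Mb^2)}$ for $a>0$.
(b) If each of $Q$ trials succeeds with probability at least $p$ given the past, then fewer than $Qp/2$ succeed with probability at most $e^{-Qp/8}$.
\end{lem}

\section{Model and Problem Formulation}
We consider the network of \cite{razaq} with an added disturbance,
\begin{equation}\label{eq:plant}
\dot x_i=f_i+u_i,\qquad f_i:=-\sum_{j\ne i}a_{ij}(x_i-x_j)+d_i ,
\end{equation}
where $x_i,u_i\in\mathbb R$. In vector form, $\bm f=-L\bm x+\bm d$.

Agent $i$ measures only the scalar $f_i$, which we call its \textit{force}. It cannot separate one neighbor from another, or the neighbors from the disturbance. It knows the time and can toss private coins, each independent of the past. It knows neither $N$ nor any bound on the weights or the disturbance. It applies
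\begin{equation}\label{eq:control}
u_i=-f_i+v_i ,
\end{equation}
so that $\dot x_i=v_i$. It can therefore choose its \textit{displacement} $x_i(t)-x_i(0)$, although it does not know $x_i(0)$. The results thus also cover integrators $\dot x_i=v_i$ with noisy measurements of $(L\bm x)_i$. Corollary~\ref{cor:odometry} gives a version without the exact cancellation in \eqref{eq:control}.

\begin{ass}\label{ass:d}
The disturbance is locally integrable, and may depend causally on the states and on past coin tosses. There are constants $\bar d>0$ and $\beta\in[0,1)$ such that
\begin{equation}\label{eq:d}
\Big|\int_0^t\bm d(\tau)\,d\tau\Big|_\infty\le\bar d\,(1+t)^\beta\quad\text{for all }t\ge0 .
\end{equation}
\end{ass}

The disturbance need not vanish. Periodic signals with zero mean have $\beta=0$. Bounded zero-mean noise that is redrawn independently every time unit satisfies \eqref{eq:d} for any $\beta>1/2$ along almost every path. It is covered by conditioning on that path. A constant bias must be excluded, since $\bm d=L\bm w$ has the same effect on the forces as a shift of $\bm x(0)$ by $-\bm w$.

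We measure the difficulty of an instance by one number, which is used only in the analysis.

\begin{defin}\label{def:K}
A number $K$ is a \textit{size bound} if \eqref{eq:cond} holds, if
\[
K\ge\max\{N,\ |L|_\infty,\ \osc\bm x(0),\ \bar d\},
\]
and if deleting all edges with $|a_{ij}|<1/K$ does not change which nodes are reachable from which.
\end{defin}

By Lemma~\ref{lem:structure}, a size bound exists exactly when $\rank L=N-1$. Note that $K\ge2$.

Our first objective is \textit{synchronization}, $\osc\bm x(t)\to0$, with all agents running the same protocol. Our second is \textit{identification}: agent $i$ must produce estimates $\hat a_{ij}(t)\to a_{ij}$. For the second objective only, each agent knows its own label $i$, so that the weights can be named.

\section{Main Results}
We first describe the protocol and prove that it synchronizes the network. We then add identification. Finally, we show that the rank condition and the exponents cannot be improved.

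\subsection{The protocol}
An agent with a large force occasionally asks everyone within its reach to try a random step. It tends to approve the step if its force has decreased. Both the request and the approval travel through the network as small random motions.

\textit{Sweeps and slots.} Fix a design parameter $\delta\ge0$. \textit{Sweep} $m=0,1,\dots$ is the time interval $2^m\le1+t<2^{m+1}$. It uses the integer
\begin{equation}\label{eq:n}
n=n_m:=m+1+\lceil2^{\delta m}\rceil
\end{equation}
and is divided into $13n^{16}$ equal \textit{slots}. In the first half of a slot, each agent moves at constant speed to a prescribed displacement. In the second half it rests, and its \textit{reading} $y_i$ is the average of $-f_i$ over this half. Thus $\bm y$ equals $L\bm x$ plus a reading error caused by $\bm d$.

Agent $i$ keeps a nominal displacement $\theta_i$, initially $0$, and a stored reading $r_i$. Its displacement in a slot is $\theta_i$ unless stated otherwise.

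\textit{Stages.} A sweep consists of the \textit{stages} $j=0,\dots,4n-1$. Stage $j$ has step, tolerance and radius
\begin{equation}\label{eq:scales}
h=n^{24}2^{2m-j},\qquad\rho=n^2h,\qquad R=n^7h .
\end{equation}
At the start of a stage, agent $i$ fixes a closed interval $\mathcal I_i$ of radius $R$. Its center is $0$ if $j=0$, and the current $\theta_i$ otherwise. The agent uses one slot to set $r_i:=y_i$. It is called \textit{quiet} whenever $|r_i|\le\rho$.

\textit{Relays.} A \textit{relay} lasts $n^2$ slots. At its beginning, only the agents that start it (possibly none) are \textit{alerted}. In each slot, an alerted agent takes the displacement $\theta_i\pm h$ with a fresh fair sign. Any other agent becomes alerted, for the rest of the relay, if $|y_i-r_i|>2h/n$.

\textit{Rounds.} The rest of a stage consists of $n^{13}$ \textit{rounds}, each with four steps.
\begin{enumerate}
\item \textit{Call.} Each agent that is not quiet becomes a \textit{caller} with probability $n^{-2}$. The callers start a relay.
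\item \textit{Trial} (one slot). Each agent alerted by this relay draws a fair sign $\xi_i$. The others set $\xi_i=0$. All take the displacement $\theta_i+h\xi_i$.
\item \textit{Approval.} Each caller $k$, with trial reading $y_k$, approves with probability
\begin{equation}\label{eq:approve}
\frac12-\sgn(r_k)\,\frac{y_k-r_k}{2nh},
\end{equation}
truncated to $[0,1]$. Those who approve start a second relay.
\item \textit{Update} (one slot). Each agent alerted by the second relay replaces $\theta_i$ by the point of $\mathcal I_i$ nearest to $\theta_i+h\xi_i$. It moves there and stores its new reading in $r_i$. The others keep both $\theta_i$ and $r_i$.
\end{enumerate}

A stage takes $1+n^{13}(2n^2+2)\le3n^{15}$ slots, so at least $n^{16}$ slots remain idle at the end of each sweep. Apart from the clock, an agent stores a fixed number of reals and bits.

Let $R_0=n^{31}4^m$ be the radius of stage $0$. The radius halves from stage to stage, while $R_0$ at least quadruples from sweep to sweep. By induction, for every network and every outcome of the coins,
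\begin{equation}\label{eq:apriori}
\begin{aligned}
|\theta_i|&\le R_0/2&&\text{at the start of a sweep},\\
|\theta_i|&\le2R_0&&\text{throughout the sweep}.
\end{aligned}
\end{equation}
In particular, we always have $\theta_i\in\mathcal I_i$ and $|x_i(t)-x_i(0)|\le3n^{31}(1+t)^2$.

\subsection{Synchronization}
Let $K$ be a size bound. Define the nominal state, its residual, and the intervals in state coordinates by
\[
\bm z:=\bm x(0)+\bm\theta,\qquad\bm\zeta:=L\bm z,\qquad\mathcal B_i:=x_i(0)+\mathcal I_i .
\]
We consider sweeps with
\begin{equation}\label{eq:nlarge}
n\ge32K^4 ,
\end{equation}
so that $n\ge256K\ge512$. A reading is an average over a time $2^m/(26n^{16})$. By \eqref{eq:d}, its error is at most $104Kn^{16}2^{(\beta-1)m}\le H_m/n$, where
\begin{equation}\label{eq:H}
H_m:=n^{18}2^{(\beta-1)m}.
\end{equation}
We call a stage \textit{clean} if \eqref{eq:nlarge} holds and $h\ge H_m$. In a clean stage, every reading error is at most $h/n$. The agents do not know which stages are clean.

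The next lemma shows that signed weights cannot block a relay.

\begin{lem}\label{lem:relay}
Suppose that a relay in a clean stage begins with $|\bm r-\bm\zeta|_\infty\le h/n$. Let $S$ be the set of nodes reachable from its starters, including the starters. Then no agent outside $S$ is alerted. With probability at least $1-K2^{-n}$ given the past, all of $S$ is alerted.
\end{lem}
\begin{proof}
If $i$ is not alerted, then $y_i-r_i$ is within $2h/n$ of $h\sum_l\ell_{il}\eta_l$, where the sum is over the alerted agents and the $\eta_l$ are their signs. If no in-neighbor of $i$ is alerted, the sum is zero and $i$ stays unalerted. This proves the first claim.

If part of $S$ is not yet alerted, Definition~\ref{def:K} gives an edge from an alerted $j$ to an unalerted $i$ with $|a_{ij}|\ge1/K$. For any values of the other signs, at least one value of $\eta_j$ gives $|\sum_l\ell_{il}\eta_l|\ge1/K>4/n$. So the alerted set grows with probability at least $1/2$ in each slot, and with probability at least $1-2^{-n}$ in each block of $n$ slots. Fewer than $N\le K$ successful blocks are needed.
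\end{proof}

The main step is that a clean stage halves the bound on the residual.

\begin{proposition}\label{prop:stage}
In a clean stage, each of the following holds with probability at least $1-n^{14}2^{-n}$ given the past.

(a) If the intervals $\mathcal B_i$, $i\in C_1$, have a common point, then $|\bm\zeta_{C_1}|_\infty\le3\rho/2$ at the end of the stage.

(b) Suppose that at the start $|\bm\zeta_{C_1}|_\infty\le3\rho$, and that for some $i_0\in C_1$ the point $z_{i_0}$ is within $3R/4$ of the center of every $\mathcal B_i$, $1\le i\le N$. Then $|\bm\zeta|_\infty\le3\rho/2$ at the end of the stage.
\end{proposition}

\begin{proof}
\textit{Step 1: Complete relays.} We analyze a modified process in which, at the end of each relay, the whole set $S$ of Lemma~\ref{lem:relay} is declared alerted. If this ever changes the outcome of a relay, later reading errors are set to zero.

In this process, an agent that does not update has no in-neighbor that updates, so its residual does not change. Hence $|\bm r-\bm\zeta|_\infty\le h/n$ at the start of every relay. By Lemma~\ref{lem:relay}, the modified and the true process coincide except with probability $2n^{13}K2^{-n}$.

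A quiet agent has $|\zeta_i|\le3\rho/2$. No edge enters $U_{s-1}$ from outside. Therefore, once all agents of $U_{s-1}$ are quiet, none of them is alerted again in this stage, and they stay quiet and at rest. It suffices to show that the components become quiet one after another.

\textit{Step 2: A distance function.} Suppose that $U_{s-1}$ is quiet, and let $C=C_s$. Then $\bm\zeta_C$ is an affine function of $\bm z_C$ with linear part $L_{CC}$. Let $\mathcal Z$ be the set of its zeros in the box $\prod_{i\in C}\mathcal B_i$. Assume for now that $\mathcal Z\ne\emptyset$, and let $\Phi$ be the Euclidean distance from $\bm z_C$ to $\mathcal Z$. We claim that
\begin{equation}\label{eq:sharp}
\Phi\le K^{3/2}|\bm\zeta_C|_\infty .
\end{equation}
If $s\ge2$, then $\mathcal Z$ is a single point $\bm z^*$. Applying \eqref{eq:condU} to $\bm z_C-\bm z^*$, extended by zero on $U_{s-1}$, gives \eqref{eq:sharp}.

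If $s=1$, then $\mathcal Z=\{c\mathds 1:c\in[c_-,c_+]\}$, where $[c_-,c_+]=\bigcap_{i\in C}\mathcal B_i$. Since $z_i\in\mathcal B_i$, we have $\max_Cz_i\ge c_-$ and $\min_Cz_i\le c_+$. So some $c\in[c_-,c_+]$ lies between $\min_Cz_i$ and $\max_Cz_i$. Thus $\Phi\le\sqrt K\osc\bm z_C$, and \eqref{eq:condU} again gives \eqref{eq:sharp}.

\textit{Step 3: The expected change of $\Phi$.} Call a round an \textit{attempt} if $C$ contains a caller. In other rounds $\bm z_C$ and $\bm r_C$ do not change. In an attempt, $\Phi$ changes by at most $h\sqrt K$.

Condition on the past and on $k$ being the only caller in $C$. Since $|r_k|>\rho$, the numbers $r_k$ and $\zeta_k$ have the same sign, and $|\zeta_k|\ge n^2h/2$. Let $\bm z^*$ be the point of $\mathcal Z$ nearest to $\bm z_C$. Put $\bm e:=\bm z_C-\bm z^*$, and let $\bm\ell^\top$ be row $k$ of $L_{CC}$. Then $\bm\ell^\top\bm e=\zeta_k$ and $|\bm e|=\Phi>0$.

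All of $C$ takes part in the trial, with independent fair signs $\bm\xi:=\bm\xi_C$. The agents of $U_{s-1}$ rest, and later components do not influence $k$. Hence
\[
y_k-r_k=h\,\bm\ell^\top\bm\xi+\varepsilon,\qquad|\varepsilon|\le2h/n ,
\]
where $\varepsilon$ may depend on $\bm\xi$. As $|\bm\ell^\top\bm\xi|\le K$, no truncation occurs in \eqref{eq:approve}.

Let $I\in\{0,1\}$ indicate approval by $k$. All of $C$ updates if $I=1$, and none of it does if $I=0$. Using $\mathbb E\,\bm\xi=0$, $\mathbb E[(\bm\ell^\top\bm\xi)(\bm e^\top\bm\xi)]=\zeta_k$ and $\mathbb E|\bm e^\top\bm\xi|\le\Phi$, we obtain
\[
\mathbb E[I\,\bm e^\top\bm\xi]\le-\frac{|\zeta_k|}{2n}+\frac{\Phi}{n^2}.
\]
The first term is negative whatever the signs of the weights. This is why the location of the eigenvalues plays no role.

Projection onto the box does not increase the distance to $\bm z^*$. So the new distance satisfies
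\[
\Phi^+\le|\bm e+hI\bm\xi|\le\Phi+\frac{2hI\,\bm e^\top\bm\xi+h^2K}{2\Phi}.
\]
Since $hK/2\le K|\zeta_k|/n^2\le|\zeta_k|/(4n)$, it follows that
\begin{equation}\label{eq:onecaller}
\mathbb E[\Phi^+-\Phi]\le-\frac{h|\zeta_k|}{4n\Phi}+\frac h{n^2}.
\end{equation}

Now condition only on the past and on the round being an attempt. Suppose that $g\le K$ agents of $C$ are not quiet, and write $p=n^{-2}$. Each of them is the only caller in $C$ with conditional probability at least
\[
\frac{p(1-p)^{g-1}}{gp}\ge\frac{1-Kp}{g}\ge\frac1{2K}.
\]
Consequently, there are several callers with conditional probability at most $Kp$. The agent $k\in C$ with the largest $|r_k|$ is not quiet, and by \eqref{eq:sharp},
\[
|\zeta_k|\ge|\bm\zeta_C|_\infty-\frac{2h}n\ge\frac{|\bm\zeta_C|_\infty}2\ge\frac{\Phi}{2K^{3/2}} .
\]
We keep the negative term of \eqref{eq:onecaller} for this agent only. With \eqref{eq:nlarge} and $K^{3/2}\ge2$, this gives
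\begin{equation}\label{eq:drift}
\mathbb E[\Phi^+-\Phi]\le\frac h{n^2}\Big(-\frac n{16K^{5/2}}+1+K^{3/2}\Big)\le-\frac h{n^2}.
\end{equation}

\textit{Step 4: The time needed by one component.} Let $\Phi_a$ be the distance after $a$ attempts. By \eqref{eq:drift}, $\Phi_a+ah/n^2$ is a supermartingale when stopped as soon as $C$ is quiet or the stage ends. Its increments are bounded by $2h\sqrt K$.

Let $M\ge n^6$ satisfy $\Phi_0\le Mh/(2n^2)$. If $M$ attempts take place, the supermartingale has increased by at least $Mh/(2n^2)$. By Lemma~\ref{lem:conc}(a), this has probability at most
\begin{equation}\label{eq:azuma}
\exp\big(-M/(32Kn^4)\big)\le e^{-n}.
\end{equation}
We may always take $M=n^{10}$, because $\Phi_0\le2R\sqrt K\le n^8h/2$. Here the box prevents errors from being amplified along a chain of components.

While $C$ is not quiet, each round is an attempt with probability at least $n^{-2}$. By Lemma~\ref{lem:conc}(b) and \eqref{eq:azuma}, for any admissible $M\le n^{10}$, the component becomes quiet within $2n^{12}$ rounds and $M$ attempts, except with probability $2e^{-n}$. The stage has room for all components, since $2Kn^{12}\le n^{13}$.

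\textit{Step 5: The sets $\mathcal Z$ are nonempty.} In case (a) only $C_1$ is concerned, and $\mathcal Z\ne\emptyset$ is the hypothesis.

In case (b), $z_{i_0}\mathds 1\in\mathcal Z$ for $C_1$. By \eqref{eq:sharp}, $\Phi_0\le3K^{3/2}n^2h\le n^4h/2$, so $M=n^6$ is admissible for $C_1$. Hence $z_{i_0}$ moves by at most $n^6h\le R/8$ before $C_1$ is quiet.

Now let $s\ge2$ and let $U_{s-1}$ be quiet. Let $\bm z^*$ be the unique value of $\bm z_{C_s}$ that gives $\bm\zeta_{C_s}=0$. The vector $(\bm z_{U_{s-1}},\bm z^*)$ has residual at most $3\rho/2$ on $U_s$. By \eqref{eq:condU}, each entry of $\bm z^*$ is within $3K\rho/2\le R/8$ of $z_{i_0}$. It is therefore within $3R/4+R/8+R/8=R$ of the center of its interval, and $\mathcal Z\ne\emptyset$.

The total failure probability is at most $2n^{13}K2^{-n}+2Ke^{-n}\le n^{14}2^{-n}$.
\end{proof}

Stages that are not clean may behave arbitrarily. Their radii are small, however, so the accuracy adjusts itself to the unknown disturbance. This gives our main result.

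\begin{thm}\label{thm:main}
Consider the network \eqref{eq:plant} under the protocol above. Let $\rank L=N-1$, let Assumption~\ref{ass:d} hold, and let $K$ be a size bound. Let $m_1$ be any index with $n_{m_1}\ge32K^4$. With probability at least $1-4\cdot2^{-n_{m_1}/2}$,
\begin{equation}\label{eq:main}
\osc\bm x(t)\le n_m^{32}\,(1+t)^{\beta-1}
\end{equation}
throughout every sweep $m\ge m_1+2$. In particular:

(i) If $\delta=0$, then almost surely $\bm x(t)$ converges to a multiple of $\mathds 1$, and $\osc\bm x(t)=O(t^{\beta-1}\log^{32}t)$.

(ii) If $0<32\delta<1-\beta$, the same holds with the rate $O(t^{\beta-1+32\delta})$. With probability at least $1-2^{-K}$, \eqref{eq:main} holds for all $t\ge8(32K^4)^{1/\delta}$.
\end{thm}

\begin{proof}
In each clean stage, we apply part (b) of Proposition~\ref{prop:stage} if its hypothesis holds, and otherwise part (a) if its hypothesis holds. The probability of a failure in sweep $m\ge m_1$ is at most $4n^{15}2^{-n}\le2^{-n/2}$. Since $n_m$ is strictly increasing, these probabilities sum to at most $4\cdot2^{-n_{m_1}/2}$. Assume from now on that no failure occurs.

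By \eqref{eq:scales} and \eqref{eq:H}, stage $0$ of each such sweep is clean. The last stage is not, since $n^62^{3m}<2^{4n-1}$. So the last clean stage has $H_m\le h<2H_m$.

\textit{The first component.} Let $m\ge m_1$. In stage $0$, the intervals $\mathcal B_i$ are centered at $x_i(0)$. They have a common point because $\osc\bm x(0)\le K\le R$.

The tolerance halves from one stage to the next. So if a stage ends with $|\bm\zeta_{C_1}|_\infty\le3\rho/2$, the next one starts with $|\bm\zeta_{C_1}|_\infty\le3\rho$ in terms of its own tolerance. By \eqref{eq:condU}, its centers on $C_1$ have disagreement at most $3K\rho\le R$, and the intervals again have a common point. By induction, the last clean stage ends with $|\bm\zeta_{C_1}|_\infty\le3n^2H_m$.

The remaining stages change each $\theta_i$ by at most the sum of their radii, which is at most $2n^7H_m$. Hence the sweep ends with
\begin{equation}\label{eq:E}
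|\bm\zeta_{C_1}|_\infty\le E_m:=3Kn^7H_m .
\end{equation}

\textit{The whole network.} Let $m\ge m_1+1$. Stage $0$ starts with $|\bm\zeta_{C_1}|_\infty\le E_{m-1}\le3Kn^{25}\le3\rho$. By \eqref{eq:apriori}, any $i_0\in C_1$ satisfies $|z_{i_0}-x_i(0)|\le R/2+K\le3R/4$ for all $i$. So part (b) applies.

Each later clean stage then starts with $|\bm\zeta|_\infty\le3\rho$ and $\osc\bm z\le3K\rho\le3R/4$, so part (b) applies again. As in \eqref{eq:E}, the sweep ends with $|\bm\zeta|_\infty\le E_m$.

\textit{Motion within a sweep.} Let $m\ge m_1+2$. The sweep starts with $|\bm\zeta|_\infty\le E_{m-1}\le2E_m=6Kn^7H_m$. The stages with $h\ge n^6H_m$ are clean and have $\rho\ge n^8H_m$, so all agents are quiet in them. There are no callers, and by Lemma~\ref{lem:relay} nobody moves.

In the remaining stages, each agent stays within $2n^{13}H_m+n^6H_m\le3n^{13}H_m$ of its position at the start of the sweep. This includes trials and relays. By \eqref{eq:cond},
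\[
\osc\bm x(t)\le2KE_m+6n^{13}H_m\le7n^{31}2^{(\beta-1)m}.
\]
Since $2^{(\beta-1)m}\le2(1+t)^{\beta-1}$, this proves \eqref{eq:main}.

Letting $m_1\to\infty$ shows that, almost surely, these bounds hold in all late sweeps. The rates follow from \eqref{eq:n}. In both cases $\sum_mn_m^{13}H_m<\infty$, so $\bm x(t)$ converges. For the last claim of (ii), take $m_1=\lceil\delta^{-1}\log_2(32K^4)\rceil$.
\end{proof}

With $\delta=0$, the protocol has no parameter to tune. With $\delta>0$ fixed as in (ii), the length of the transient is polynomial in $K$ with high probability, and by \eqref{eq:apriori} so is its size.

The same protocol solves any nonsingular linear system in which each agent sees only its own residual.

\begin{corollary}\label{cor:linear}
Let $\bm f=\bm b-A\bm x+\bm d$ in \eqref{eq:plant}, where $\bm b$ and the nonsingular matrix $A$ are unknown. Under Assumption~\ref{ass:d}, the protocol with $\delta=0$ gives $|\bm x(t)-A^{-1}\bm b|=O(t^{\beta-1}\log^{32}t)$ almost surely.
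\end{corollary}
\begin{proof}
Add a fictitious undisturbed agent, and apply Theorem~\ref{thm:main} to the state $(0,\bm x-A^{-1}\bm b)$ and the repelling Laplacian
\[
\begin{bmatrix}0&0\\-A\mathds 1&A\end{bmatrix},
\]
which has rank $N$. The added agent always reads zero, so it never calls, is never alerted, and never moves.
\end{proof}

\subsection{Simultaneous topology identification}
Now let each agent know its own label. Take $\delta=0$ and fix $\gamma>0$. In the first idle slot of sweep $m$, agent $i$ takes a reading $y_i^0$. In the $j$th of the next $n$ slots, the agent with label $j$, if there is one, takes the displacement $\theta_j+2^{-\gamma m}$, and agent $i$ reads $y_i^j$. During the next sweep, agent $i$ reports
\begin{equation}\label{eq:est}
\hat a_{ij}:=2^{\gamma m}(y_i^0-y_i^j),\qquad j\le n,\ j\ne i .
\end{equation}
These estimates need additional memory. We put $a_{ij}:=0$ for $j>N$.

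\begin{thm}\label{thm:id}
Let $\rank L=N-1$, let Assumption~\ref{ass:d} hold, and let $0<\gamma<1-\beta$. With labeled agents and the estimator \eqref{eq:est}, almost surely $\bm x(t)$ converges, $\osc\bm x(t)=O(t^{-\gamma})$, and
\[
\max_{i\ne j}|\hat a_{ij}(t)-a_{ij}|=O(t^{\gamma+\beta-1}\log^{17}t).
\]
In all late sweeps, the estimates with $|\hat a_{ij}|>1/m$ give exactly the edges of the graph and their signs.
\end{thm}
\begin{proof}
The added slots do not change $\bm\theta$, so the proof of Theorem~\ref{thm:main} still applies. They increase the disagreement by at most $2^{-\gamma m}$. Once \eqref{eq:nlarge} holds, every label is probed, and $y_i^0-y_i^j$ is within $2H_m/n$ of $a_{ij}2^{-\gamma m}$. The estimation error is thus at most $2n^{17}2^{(\gamma+\beta-1)m}$, which is $o(1/m)$.
\end{proof}

The force sensor and the cancellation \eqref{eq:control} can be replaced by a tracking loop similar to the one in \cite{razaq}, at the price of an unbounded gain.

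\begin{corollary}\label{cor:odometry}
Suppose that agent $i$ measures only its displacement $s_i=x_i-x_i(0)$, and that $|\bm d|$ is also bounded by a constant. Let $\hat s_i(t)$ be the displacement prescribed by the protocol, and apply
\[
u_i=-(1+t)^5(s_i-\hat s_i)+\dot{\hat s}_i .
\]
Compute the readings from $\int_0^tf_i=s_i(t)-\int_0^tu_i$. Then Theorem~\ref{thm:main}(i) and Theorem~\ref{thm:id} remain valid.
\end{corollary}
\begin{proof}
Let $\hat{\bm x}=\bm x(0)+\hat{\bm s}$ and $\tilde{\bm x}=\bm x-\hat{\bm x}$. Then $\tilde{\bm x}(0)=0$ and
\[
\dot{\tilde{\bm x}}=-(1+t)^5\tilde{\bm x}-L\tilde{\bm x}-L\hat{\bm x}+\bm d .
\]
By \eqref{eq:apriori}, $|L\hat{\bm x}|+|\bm d|=O((1+t)^3)$. A scalar comparison gives $|\tilde{\bm x}|=O((1+t)^{-2})$, with a deterministic constant. Therefore $\bm d':=\bm d-L\tilde{\bm x}$ satisfies Assumption~\ref{ass:d} with the same $\beta$ and a larger $\bar d$. Since $\bm f=-L\hat{\bm x}+\bm d'$, the theorems apply to $\hat{\bm x}$, and their conclusions pass to $\bm x=\hat{\bm x}+\tilde{\bm x}$.
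\end{proof}

\subsection{Necessity and optimality}
In the next theorem, a \textit{controller} is any causal law, possibly centralized and randomized, for which the closed loop has unique solutions.

\begin{thm}\label{thm:converse}
Fix $\bar d>0$ and $\beta\in[0,1)$. In (i) and (ii), the controller may know $L$ and measures all forces and displacements.

(i) If $\rank L<N-1$, then for $\bm d=0$ and some initial state, the probability of synchronization is at most $1/2$.

(ii) For every $L$, there are an initial state and a bounded deterministic disturbance satisfying \eqref{eq:d} such that $\limsup_{t\to\infty}t^{1-\beta}\osc\bm x(t)>0$ with probability at least $1/2$.

(iii) Let $\gamma,\mu>0$ and $\gamma+\mu>1-\beta$. No controller, even one that measures all of $\bm x$, achieves almost surely both $\osc\bm x(t)=O(t^{-\gamma})$ and $|\hat L(t)-L|=O(t^{-\mu})$ for every unknown $L$ of rank $N-1$ and every disturbance allowed by Assumption~\ref{ass:d}. Here $\hat L$ is its estimate of $L$.
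\end{thm}

\begin{proof}
(i) Take a nonconstant $\bm w\in\ker L$. With the same coins, the initial states $0$ and $\bm w$ produce the same measurements and inputs. The two trajectories differ by $\bm w$ forever, so at most one of them synchronizes.

(ii) Let $\sigma_1,\sigma_2,\dots$ be fair signs, independent of each other and of the coins. Put $\lambda_k=2^{(\beta-1)k}$. Let $\chi_k$ equal $1$ on $[0,2^k]$, $-1$ on $(2^k,2^{k+1}]$, and $0$ afterwards. For a nonconstant $\bm w$, set
\[
\bm x(0)=\sum_k\sigma_k\lambda_k\bm w,\qquad\bm d(t)=\sum_k\sigma_k\lambda_k\chi_k(t)L\bm w .
\]
Then $|\int_0^t\bm d|_\infty\le t|L\bm w|_\infty\sum_{k:\,2^{k+1}>t}\lambda_k$. This is at most a constant times $|L\bm w|_\infty t^\beta$, so \eqref{eq:d} holds if $\bm w$ is small.

On $[0,2^k]$, the signal $\bm d-L\bm x(0)$ does not depend on $\sigma_k$. Flipping $\sigma_k$ thus leaves all measurements on this interval unchanged, and shifts $\bm x(2^k)$ by $\pm2\lambda_k\bm w$. So $\osc\bm x(2^k)\ge\lambda_k\osc\bm w$ with probability at least $1/2$. By Fatou's lemma, this happens for infinitely many $k$ with probability at least $1/2$. By Fubini's theorem, the same holds for some fixed sequence of signs.

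(iii) Suppose that such a controller exists, and fix $\bm x(0)$. Choose $\mu'\in(0,\mu)$ with $\gamma+\mu'>1-\beta$. Fix a Laplacian $L_0$ of rank $N-1$, and put $\lambda_k=\epsilon2^{-\mu'k}$. With signs as above, define
\begin{align*}
L&=\Big(1+\sum_k\sigma_k\lambda_k\Big)L_0,\\
T_k&=\inf\{t:|L_0\bm x(t)|_\infty\ge k(1+t)^{-\gamma}\},\\
\bm d(t)&=\sum_{k:\ t<\min\{2^k,T_k\}}\sigma_k\lambda_kL_0\bm x(t).
\end{align*}
Then $|\bm d(t)|_\infty\le(1+t)^{-\gamma}\sum_{k:\,2^k>t}k\lambda_k$, which is at most a constant times $\epsilon(1+t)^{-\gamma-\mu'}\log(2+t)$. For small $\epsilon$, Assumption~\ref{ass:d} holds and $\rank L=N-1$. Hence $\osc\bm x(t)=O(t^{-\gamma})$ almost surely, and so $\mathbb P(T_k>2^k)\to1$.

Before time $\min\{2^k,T_k\}$, the sign $\sigma_k$ cancels from $-L\bm x+\bm d$. Flipping it therefore preserves the event $\{T_k>2^k\}$ and, on that event, the estimate $\hat L(2^k)$. It changes $L$ by $\pm2\lambda_kL_0$. Thus
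\[
\mathbb P\big(|\hat L(2^k)-L|\ge\lambda_k|L_0|\big)\ge\tfrac12\,\mathbb P(T_k>2^k)\to\tfrac12 .
\]
Since $\mu'<\mu$, this contradicts the almost sure rate $O(t^{-\mu})$.
\end{proof}

Theorems~\ref{thm:main} and \ref{thm:converse}(i) show that $\rank L=N-1$ is necessary and sufficient. Theorems~\ref{thm:id} and \ref{thm:converse}(iii) show that synchronization and identification share the exponent $1-\beta$, which can be divided between them in any proportion.

\section{Examples}
The protocol uses memory, nonlinearity and randomness. Three examples with $\bm d=0$ explain why. For $\lambda\in\mathbb C$, let $L_\lambda$ be the real $3\times3$ circulant Laplacian with eigenvalue $\lambda$ on the first Fourier mode. Its other eigenvalues are $\bar\lambda$ and $0$.

\begin{example}[Memory]
Let $\lambda\ne0$ be imaginary. Each agent then has one cooperative and one antagonistic neighbor of equal strength, and $\ell_{ii}=0$. An agent's own motion has no direct effect on its measurement.

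Consider any memoryless law $v_i=g_i(t,f_i)$, with $g_i$ continuously differentiable. Its Jacobian $-\operatorname{diag}(\partial g_i/\partial f_i)L_\lambda$ has zero trace and annihilates $\mathds 1$. So the flow on $\mathbb R^3/\operatorname{span}\mathds 1$ preserves area. If a set of initial states of positive area synchronized, then by Egorov's theorem a subset of positive area would do so uniformly, which is impossible. Every such law therefore fails from almost every initial state, while Theorem~\ref{thm:main} applies.
\end{example}

\begin{example}[Nonlinearity]
The matrices $L_\lambda$ with $|\lambda|=1$ have nonzero singular values equal to $1$. One of their two directed cycles has weights of magnitude at least $1/(2\sqrt3)$. For $\osc\bm x(0)\le4$, they all have the size bound $K=4$, so Theorem~\ref{thm:main} gives one decay estimate for the whole family.

Suppose instead that all agents use the same finite-dimensional linear time-varying controller from $f_i$ to $v_i$, initially at rest. At time $T$, the first Fourier mode of $\bm x$ has been multiplied by an entire function $G_T(\lambda)$ with $G_T(0)=1$. By the maximum principle, $|G_T(\lambda)|\ge1$ for some $|\lambda|=1$. So at every time, some network in the family has made no progress.
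\end{example}

\begin{example}[Randomness]
Let $N=2$, $a_{12}=1$ and $a_{21}=-1$. Then $\rank L=1$ and $f_1=f_2=x_2-x_1$. Identical deterministic agents act identically, so $x_1-x_2$ never changes. Theorem~\ref{thm:main} applies although both eigenvalues of $L$ are zero.
\end{example}

\section{CONCLUSIONS}
Given a common clock and private random bits, an unknown directed signed network can be synchronized from one aggregated relative measurement per agent exactly when its repelling Laplacian has rank $N-1$. For disturbances whose integral is $O(t^\beta)$, $\beta<1$, one anonymous protocol attains the optimal decay exponent. With labels, the optimal trade-off with topology identification is attained as well, up to its boundary. The powers of $n$ in our bounds are large and were not optimized. Finding the true dependence on the network size, removing the common clock, and treating time-varying topologies remain open.

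\end{document}
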